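# Metric Learning over All Embeddings: Minimax Rates for Convex and Non-convex Pairwise Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric learning looks for an embedding that fits a loss defined on pairs of examples. Existing excess risk bounds compare the learner with models of bounded norm or capacity. We remove this restriction when new examples can be compared with the training examples. For every convex Lipschitz loss of the inner product and every distribution, we achieve excess risk $O(n^{-1/2}\log^{3/2}n)$ against *all measurable embeddings* into the unit ball of a Hilbert space, where $n$ is the sample size. The algorithm solves polynomially many convex programs, and its rate is optimal up to the logarithm. Without convexity, we show that the minimax rate is $n^{-1/4}$ up to logarithms. If Hilbert embeddings are replaced by arbitrary metrics, no polynomial rate is possible, even for a convex loss. We give applications to metric learning, collaborative filtering and the sampling of semidefinite programs.

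## 1 Introduction

Many learning tasks represent examples by vectors and judge the representation on *pairs*. In metric learning, similar examples should be close and dissimilar ones far apart. In collaborative filtering, the inner product of a user and an item should predict a rating. In graph embedding, it should predict an edge.

Generalization analysis for these tasks usually starts from a parametric model. Lei, Ledent and Kloft [17] used algorithmic stability to prove excess risk bounds of order $n^{-1/2}\log n$ for convex pairwise learning. Their aim was to free the bounds from the dimension and from the complexity of the hypothesis space, and they left non-convex problems open. Their bounds still depend on the norm of the best parameter. Hence they give no uniform guarantee relative to the best possible embedding.

One can avoid a model by optimizing the Gram matrix of the training examples directly, as in semidefinite kernel learning [15]. This gives no vectors for new examples, and supplying them is the *out-of-sample extension* problem [6]. An extension must place each new example separately, while its risk is measured on pairs of new examples.

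In this paper, we determine how well this can be done with no assumption on the distribution or on the competing embedding. We require only that the loss can be evaluated between a new example and a training example. The results are as follows, where $\widetilde\Theta$ hides powers of $\log n$.

| Competing models | Loss | Minimax excess risk |
|---|---|---|
| All embeddings into a Hilbert ball | Convex, Lipschitz | $\widetilde\Theta(n^{-1/2})$ |
| All embeddings into a Hilbert ball | Lipschitz | $\widetilde\Theta(n^{-1/4})$ |
| All bounded metrics | Absolute error | At least $e^{-C\sqrt{\log n}}$ |

The first line is our main result. It says that the best embedding, in any dimension, can be learned at essentially the rate that [17] obtains for a Mahalanobis matrix of bounded Frobenius norm. The second line gives the statistical cost of non-convexity in this setting, and it holds for learners with unlimited computation. The third line shows that convexity alone is not enough, since the set of all metrics is also convex.

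**Structure.** Section 2 discusses earlier work and Section 3 defines the problem. Sections 4 and 5 state the results and applications, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

We group earlier work by its method.

*Uniform convergence* controls a $U$-process over the hypothesis space [7]. It applies to non-convex problems [18] and to nonparametric classes [28], but it needs a capacity bound. For Mahalanobis metrics it generally depends on the dimension [24]. It fails for the class of all embeddings, whose members can behave arbitrarily outside the sample.

*Stability* gives dimension-free bounds for regularized convex problems [17]. The logarithm in the underlying pointwise inequality was recently removed [20]. This approach charges the competing model through a regularizer fixed in advance. *Operator perturbation* gives consistency of spectral embeddings [26], which have a natural Nyström extension [6, 27]. It relies on the solution being an eigenfunction of a given kernel.

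*Subsampling* is the closest line of work. The optimum of a dense constraint satisfaction problem can be estimated from a random induced subproblem [1, 11, 19]. For a fixed label set, the optimal sample size $O(\epsilon^{-2})$ was recently established [4, 5, 12]. Barak et al. [3] treated Lipschitz functions of inner products by dimension reduction and discretization, and estimated the optimal value from $\mathrm{poly}(1/\epsilon)$ examples. Our label set is an infinite-dimensional ball, and we must output an embedding. Theorem 5 shows that no argument using only the Lipschitz property can carry the rate $n^{-1/2}$ from finite label sets to this setting. To our knowledge, neither of our two minimax exponents was known.

## 3 Background

### 3.1 Pairwise learning over all embeddings

Let $S=(z_1,\dots,z_n)$, $n\ge2$, be drawn independently from an unknown distribution $\rho$ on a standard Borel space $\mathcal Z$. Let $\mathcal H$ be a separable infinite-dimensional Hilbert space. An *embedding* is any measurable $h:\mathcal Z\to\mathcal H$ with $\|h(z)\|\le1$ for all $z$. Its kernel is $K_h(z,z')=\langle h(z),h(z')\rangle$.

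**Assumption 1.** The loss $\ell(t;z,z')$ is measurable, symmetric in $(z,z')$, and $L$-Lipschitz in $t\in[-1,1]$. The function $\ell(0;\cdot,\cdot)$ is integrable.

For a symmetric measurable $M:\mathcal Z^2\to[-1,1]$, define
$$R(M)=\mathbb E_{z,z'}\,\ell(M(z,z');z,z'),\qquad R(h)=R(K_h),\qquad R^*=\inf_hR(h).$$

A learner knows $\ell$, receives $S$, and returns an embedding $\hat h$. To compute $\hat h(z)$, our algorithms evaluate $\ell(\cdot;z,z_i)$. This is possible when the loss comes from a computable dissimilarity, a graph, or comparisons with reference examples. It excludes losses that depend on a hidden test label, where the no-free-lunch theorem rules out any guarantee against all functions.

A *randomized embedding* also uses an independent seed for each test example, and its risk averages over the seeds. All lower bounds for embeddings below allow such outputs.

### 3.2 Notation

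We write $\langle\cdot,\cdot\rangle_\rho$ and $\|\cdot\|_\rho$ for the inner product and norm of $L_2(\rho\otimes\rho)$. Let $\mathcal K$ be the closure of $\{K_h\}$ in this space. It is convex, as one sees by taking direct sums of embeddings. The risk is $L$-Lipschitz for $\|\cdot\|_\rho$, so $R^*=\inf_{\mathcal K}R$.

Let $\mathcal E_m$ be the set of positive semidefinite $m\times m$ matrices with unit diagonal. The letters $c,C$ denote positive absolute constants whose values may change. All minimizers are selected measurably.

## 4 Main Results

### 4.1 Excess risk bounds for convex losses

Put $m=\lfloor n/(\lceil\log_2n\rceil+3)\rfloor$, and return zero if $m<2$. Otherwise put $J=\lceil\log_2m\rceil$ and take disjoint batches $S_1,\dots,S_{J+3}$ of size $m$. The algorithm has three steps.

**Step 1 (predict pairs).** Let $M_0=0$ and $\lambda_k=2^kL/\sqrt m$. For $k=1,\dots,J$ and any pair $(z,z')$, form the list $(x_1,\dots,x_{m+2})=(z,z',S_k)$ and solve
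$$\min_{G\in\mathcal E_{m+2}}\ \sum_{i\ne j}\Big[\ell(G_{ij};x_i,x_j)+\lambda_k\big(G_{ij}-M_{k-1}(x_i,x_j)\big)^2\Big].\tag{4.1}$$
Set $M_k(z,z')=G_{12}$.

**Step 2 (build features).** Write $M=M_J$ and $S_{J+1}=(y_1,\dots,y_m)$. Let $G$ be the positive semidefinite part of the matrix $[M(y_i,y_j)/m]$, and let $k_z=(M(z,y_j)/\sqrt m)_j$. Define $a(z)$ as a minimizer of $\|G^{1/2}a-k_z\|$ over the unit ball of $\mathbb R^m$.

**Step 3 (fit a matrix).** Let $\hat W$ minimize
$$\sum_{x\in S_{J+2}}\ \sum_{x'\in S_{J+3}}\ell\big(a(x)^\top Wa(x');x,x'\big)$$
over $0\preceq W\preceq I$. Return $\hat h=\hat W^{1/2}a$.

**Theorem 1.** *Let Assumption 1 hold, and let $\ell$ be convex in $t$. Then for every $\rho$,*
$$\mathbb E R(\hat h)-R^*\le CL\,\frac{\log^{3/2}n}{\sqrt n}.\tag{4.2}$$
*For $\delta\in(0,1/e)$, repeating the algorithm on parts of $S$ and validating gives excess risk at most $CL\log^{3/2}(n)\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.*

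*Conversely, every learner has expected excess risk at least $cL/\sqrt n$ for some distribution and some linear loss satisfying Assumption 1.*

**Remark 1.** The bounds of [17] have the same power of $n$, but their constant depends on the norm of the best parameter. In (4.2) the competitor is arbitrary and the constant is absolute. The price is the access to comparisons described in Section 3.1.

**Remark 2** (Computation). Storing intermediate values prevents the recursion in Step 1 from growing exponentially. Training needs each $M_k$ only on pairs of training examples, so it solves $O(n^2\log n)$ convex programs over matrices of order $O(n)$. A new example needs $O(n\log n)$ more.

### 4.2 From pair predictions to an embedding

The functions $M_k$ have small risk because the test pair takes part in (4.1). The difficulty is that different test pairs use different programs, so $M_k$ need not come from any embedding. Three lemmas resolve this. They are proved, together with Theorem 1, in Appendix A.

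The first says that the *mean* of such a predictor is nearly a valid kernel. It is a semidefinite counterpart of the sampling theorems in [4, 5, 12].

**Lemma 2.** *Let $m\ge2$, and let $G:\mathcal Z^m\to\mathcal E_m$ be measurable and equivariant under permutations. Put $\bar M(z,z')=\mathbb E\,G_{12}(z,z',z_3,\dots,z_m)$. Then*
$$\inf_{K\in\mathcal K}\|\bar M-K\|_\rho\le 7/\sqrt m.$$

The learner cannot compute this mean. The second lemma shows that the growing penalties remove the variance at little cost in risk. The schedule follows localization methods in stochastic optimization [9, 10]. Turning a generalization gap into a distance bound is in the spirit of [17, Lemma 2]. Here the centers of the penalties lie outside the feasible set.

**Lemma 3.** *Under the assumptions of Theorem 1, there is $K_J\in\mathcal K$, determined by $\rho$ and $S_1,\dots,S_J$, such that*
$$\mathbb ER(K_J)\le R^*+CLJ/\sqrt m,\qquad \mathbb E\|M_J-K_J\|_\rho^2\le CJ/m.$$

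The third lemma is a robust form of the Nyström extension. Its error is linear in the perturbation, it needs no spectral gap, and it respects the norm constraint. Write $K^W(z,z')=a(z)^\top Wa(z')$.

**Lemma 4.** *Apply Step 2 to any fixed symmetric $M:\mathcal Z^2\to[-1,1]$. Then for every $K\in\mathcal K$,*
$$\mathbb E\min_{0\preceq W\preceq I}\|K^W-K\|_\rho\le17\big(2\|M-K\|_\rho^2+5/m\big)^{1/2}.$$

### 4.3 Excess risk bounds for non-convex losses

The next theorem is proved in Appendices B and C.

**Theorem 5.** *(a) Under Assumption 1 alone, some learner returns a randomized embedding with expected excess risk at most $CLn^{-1/4}\log n$.*

*(b) For every sufficiently large $n$, there are a finite $\mathcal Z$ and a loss satisfying Assumption 1 for which every learner has expected excess risk at least $Ln^{-1/4}(\log n)^{-C}$ on some distribution.*

**Remark 3.** The construction in (b) stores $m^2$ unknown bits in inner products of size about $m^{-1/2}$. Each example reveals very few of the remaining unknown bits. Yet an embedding that has not committed to those bits pays about $m^{-1/2}$ on that example. Thus nearly $m^2$ examples are needed for accuracy $m^{-1/2}$. The only non-convex ingredient is the distance to a two-point set. The learner in (a) is not computationally efficient.

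### 4.4 Learning arbitrary metrics

Finally, let the learner return any pseudometric $d$ on $\mathcal Z$. Given a dissimilarity $D_0$, its risk is $\mathbb E|d(z,z')-D_0(z,z')|$.

**Theorem 6.** *For every sufficiently large $n$, there are a finite $\mathcal Z$ and $D_0:\mathcal Z^2\to\{0,1,2,3\}$ with the following property. On some distribution, every learner has expected excess risk at least $e^{-C\sqrt{\log n}}$ over the best metric of diameter at most $3$.*

The proof, in Appendix D, uses Ruzsa–Szemerédi graphs [21]. Such graphs also give lower bounds for testing metrics [2].

## 5 Applications

The corollaries of this section are proved in Appendix E.

### 5.1 Metric learning

Let $\chi(z,z')\in\{-1,1\}$ be a symmetric similarity relation that can be queried, and let $\psi$ be the hinge or logistic loss. As in [17], we use the loss $\psi\big(\chi(z,z')(1-\|g(z)-g(z')\|^2)\big)$. We allow $g$ to be any measurable map into the sphere of radius $B$ in $\mathcal H$.

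**Corollary 7.** *From $n$ examples one can learn a randomized map into this sphere with expected excess risk at most $CB^2n^{-1/2}\log^{3/2}n$ over all such $g$.*

### 5.2 Collaborative filtering

Let a user $u$ and an item $v$ be drawn independently, and let the loss of a predicted rating be convex and $1$-Lipschitz. Consider all predictors $\langle f(u),g(v)\rangle$ with $\|f(u)\|^2\le B$ and $\|g(v)\|^2\le B$. These are the predictors of max-norm at most $B$ [23].

**Corollary 8.** *From the ratings between $n$ random users and $n$ random items, one can learn such a predictor with expected excess risk at most $CBn^{-1/2}\log^{3/2}n$. Each new user or item is embedded separately, using its ratings with the training items or users.*

### 5.3 Sampling semidefinite programs

For the optimal value alone there is no logarithm.

**Corollary 9.** *Under the assumptions of Theorem 1,*
$$0\le R^*-\mathbb E\min_{G\in\mathcal E_n}\frac1{n(n-1)}\sum_{i\ne j}\ell(G_{ij};z_i,z_j)\le\frac{7L}{\sqrt n}.$$

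For dense convex programs of this form, this replaces the unspecified polynomial sample size of [3] by $O(\epsilon^{-2})$.

## 6 Conclusion

We determined the minimax rates, up to logarithms, for learning over all Hilbert embeddings from pairwise comparisons. The rate is $n^{-1/2}$ for convex losses and $n^{-1/4}$ for general Lipschitz losses. For arbitrary metrics there is no polynomial rate.

Several questions remain. We do not know whether the logarithm in Theorem 1 is necessary, or whether a stochastic gradient method attains the same rate. The rates for embeddings into $L_1$ and for triplet losses are also left open.

# Supplementary Material

## A Proof of Theorem 1

In all upper bounds we rescale to $L=1$ and subtract $\ell(0;z,z')$. Thus $\ell(0;\cdot,\cdot)=0$ and $|\ell|\le1$.

We use symmetrization and two standard facts [16, 25]. First, for independent uniform signs $\epsilon_i$, $\Lambda$-Lipschitz functions $\varphi_i$ and a bounded $T\subset\mathbb R^m$, the contraction inequality gives
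$$\mathbb E\sup_{t\in T}\sum_i\epsilon_i\varphi_i(t_i)\le\Lambda\,\mathbb E\sup_{t\in T}\sum_i\epsilon_it_i.$$
Second, a matrix of independent signs or standard Gaussians with at most $p$ rows and columns has expected operator norm at most $C_0\sqrt p$, where $C_0\ge1$ is absolute. The same holds for a symmetric sign matrix with zero diagonal.

For a probability measure $\mu$ on pairs $(y,g)$ with $y\in\mathcal Z$ and $\|g\|\le1$, put
$$\phi_\mu(z,b)=\int\ell(\langle b,g\rangle;z,y)\,d\mu(y,g).$$

**Lemma A.1.** *If $\hat\mu$ is the empirical measure of $m$ independent draws from $\mu$, then for each fixed $z$,*
$$\mathbb E\sup_{\|b\|\le1}|\phi_\mu(z,b)-\phi_{\hat\mu}(z,b)|\le4/\sqrt m.$$

*Proof.* Both one-sided suprema are nonnegative, as $b=0$ shows. By symmetrization and contraction, each has expectation at most $2\,\mathbb E\|m^{-1}\sum_j\epsilon_jg_j\|\le2/\sqrt m$. ∎

*Proof of Lemma 2.* Since $\mathcal K$ is closed and convex, it suffices to show that
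$$\langle Y,\bar M\rangle_\rho\le\sup_{K\in\mathcal K}\langle Y,K\rangle_\rho+7/\sqrt m\tag{A.1}$$
for every symmetric $Y$ with $\|Y\|_\rho\le1$.

Fix $z_1,\dots,z_m$, and write $G_{ij}=\langle g_i,g_j\rangle$ with unit vectors $g_i\in\mathbb R^m$. Let $\mathcal U$ be the set of functions in $L_2(\rho;\mathbb R^m)$ with values in the unit ball. It is convex and weakly compact. For $u\in\mathcal U$, put
$$f_u(z)=\frac1m\sum_jY(z,z_j)g_j+\int Y(z,y)u(y)\,d\rho(y).$$
Let $f_{u,i}$ be the same expression at $z=z_i$ with the term $j=i$ omitted. Define
$$\Phi(h,u)=\frac1m\sum_i\langle g_i,f_{u,i}\rangle-\int\langle h,f_u\rangle\,d\rho,\qquad h,u\in\mathcal U.$$
For $u=h$ the mixed terms cancel, so
$$\Phi(h,h)=m^{-2}\sum_{i\ne j}Y(z_i,z_j)G_{ij}-\langle Y,K_h\rangle_\rho.$$
The function $\Phi$ is affine and weakly continuous in each argument. Sion's minimax theorem therefore gives
$$\inf_h\Phi(h,h)\le\min_h\max_u\Phi=\max_u\min_h\Phi\le\sup_u\Big[\frac1m\sum_i\|f_{u,i}\|-\int\|f_u\|\,d\rho\Big].\tag{A.2}$$

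We reduce the right side to scalar functions. Put
$$\Psi(z)=\big((Y(z,z_j)/\sqrt m)_j,\ Y(z,\cdot)\big)\in\mathbb R^m\oplus L_2(\rho),$$
and let $\Psi_i$ be $\Psi(z_i)$ with coordinate $i$ set to zero. Let
$$Z=\sup_{\|\omega\|\le1}\Big[\frac1m\sum_i|\langle\omega,\Psi_i\rangle|-\int|\langle\omega,\Psi\rangle|\,d\rho\Big]\ge0.$$
For a standard Gaussian $\xi\in\mathbb R^m$, set $\omega_\xi=\big((\langle\xi,g_j\rangle/\sqrt m)_j,\langle\xi,u(\cdot)\rangle\big)$. Then
$$\langle\xi,f_u\rangle=\langle\omega_\xi,\Psi\rangle,\qquad\langle\xi,f_{u,i}\rangle=\langle\omega_\xi,\Psi_i\rangle,\qquad\mathbb E_\xi\|\omega_\xi\|\le\sqrt2.$$
Since $\|x\|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,x\rangle|$, the right side of (A.2) is at most $\sqrt\pi Z$.

Now draw a second sample $z_{m+1},\dots,z_{2m}$. Define $\Psi_i\in\mathbb R^{2m}\oplus L_2(\rho)$ for $i\le2m$ in the same way, keeping the factor $1/\sqrt m$. By Jensen's inequality, and by enlarging the range of $\omega$,
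$$\mathbb EZ\le\mathbb E\sup_{\|\omega\|\le1}\frac1m\sum_{i\le m}\big(|\langle\omega,\Psi_i\rangle|-|\langle\omega,\Psi_{m+i}\rangle|\big).$$
Swapping $z_i$ and $z_{m+i}$ swaps $\Psi_i$ and $\Psi_{m+i}$ and applies one coordinate permutation to all the vectors. The unit ball is invariant under this permutation, so we may insert independent signs in the sum. Contraction and $\mathbb E\|\Psi_i\|^2\le3$ give $\mathbb EZ\le2\sqrt{3/m}$.

Taking expectations in (A.2) and using equivariance, we obtain
$$(1-1/m)\langle Y,\bar M\rangle_\rho\le\sup_{K\in\mathcal K}\langle Y,K\rangle_\rho+2\sqrt{3\pi/m}.$$
As $|\langle Y,\bar M\rangle_\rho|\le1$ and $m\ge2$, this implies (A.1). ∎

*Proof of Lemma 3.* Put $\gamma=7/\sqrt m$. Let $\mathbb E_k$ be the expectation over $S_k$ given the earlier batches. Let $\bar M_k=\mathbb E_kM_k$, and let $K_k$ be its projection onto $\mathcal K$.

The solution of (4.1) is unique by strong convexity, and hence equivariant. Lemma 2 gives $\|\bar M_k-K_k\|_\rho\le\gamma$.

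For a random test pair, the list in (4.1) is exchangeable. The expected cost of its first pair therefore equals the expected average cost over all pairs. Any embedding gives a feasible matrix after raising the diagonal to one. Thus, for every $K\in\mathcal K$ determined by the earlier batches,
$$\mathbb E_k\big[R(M_k)+\lambda_k\|M_k-M_{k-1}\|_\rho^2\big]\le R(K)+\lambda_k\|K-M_{k-1}\|_\rho^2.$$
Define
$$r_k=\mathbb ER(\bar M_k),\qquad v_k=\mathbb E\|M_k-\bar M_k\|_\rho^2,\qquad b_k^2=\mathbb E\|\bar M_k-M_{k-1}\|_\rho^2.$$
Convexity of $R$ yields
$$r_k+\lambda_k(v_k+b_k^2)\le\mathbb ER(K)+\lambda_k\mathbb E\|K-M_{k-1}\|_\rho^2.\tag{A.3}$$

First take $K=K_k$, which does not depend on $S_k$. The right side is at most $r_k+\gamma+\lambda_k(b_k+\gamma)^2$. Hence $v_k\le\gamma/\lambda_k+2\gamma b_k+\gamma^2$, and
$$\mathbb E\|M_k-K_k\|_\rho^2\le v_k+\gamma^2\le\gamma/\lambda_k+b_k^2/2+4\gamma^2.\tag{A.4}$$

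Next take $K=K_{k-1}$ for $k\ge2$. Using (A.4) and $\lambda_k=2\lambda_{k-1}$, we get
$$r_k+\lambda_kb_k^2\le r_{k-1}+\lambda_{k-1}b_{k-1}^2+3\gamma+8\lambda_{k-1}\gamma^2.$$
For $k=1$, (A.3) gives $r_1+\lambda_1b_1^2\le R^*+\lambda_1$. Since $\sum_k\lambda_k\le4\sqrt m$, summation gives
$$r_J+\lambda_Jb_J^2\le R^*+CJ\gamma.$$
Now $R^*\le\mathbb ER(K_J)\le r_J+\gamma$, which proves the first claim. It also gives $b_J^2\le CJ\gamma^2$, because $\lambda_J\ge\sqrt m$. The second claim follows from (A.4). ∎

For Lemma 4 we need two matrix facts. Part (a) is of Powers–Størmer type, and the projection in (b) is the one used in Helstrom's test [13].

**Lemma A.2.** *Let $A,B$ be positive semidefinite matrices.*

*(a) For $\Delta=A^{1/2}-B^{1/2}$, both $\|\Delta B^{1/2}\|_F$ and $\|\Delta^2\|_F$ are at most $\|A-B\|_F$.*

*(b) Let $P$ project onto the positive eigenspace of $A-B$, and let $P^\perp=I-P$. Then $\|PBP\|_F^2$, $\operatorname{tr}(PAPB)$ and $\|P^\perp AP^\perp\|_F^2$ are all at most $\operatorname{tr}(AB)$.*

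*Proof.* (a) Let $(\alpha_i,u_i)$ and $(\beta_j,v_j)$ be orthonormal eigensystems of $A$ and $B$. Then
$$|u_i^\top\Delta B^{1/2}v_j|=|\sqrt{\alpha_i}-\sqrt{\beta_j}|\sqrt{\beta_j}\,|u_i^\top v_j|\le|u_i^\top(A-B)v_j|.$$
If $e$ is a unit eigenvector of $\Delta$ with eigenvalue $\mu$, then
$$|e^\top(A-B)e|=|\mu|\,e^\top(A^{1/2}+B^{1/2})e\ge\mu^2.$$
Square and sum each inequality.

(b) Use blocks for the ranges of $P$ and $P^\perp$. Then $A_{12}=B_{12}$, $A_{11}\succeq B_{11}$ and $B_{22}\succeq A_{22}$. Hence
$$\operatorname{tr}(AB)=\operatorname{tr}(A_{11}B_{11})+\operatorname{tr}(A_{22}B_{22})+2\|A_{12}\|_F^2.$$
The first term is at least $\|B_{11}\|_F^2$, and the second is at least $\|A_{22}\|_F^2$. ∎

*Proof of Lemma 4.* By continuity we may assume $K=K_h$. For a vector-valued function $u$, write $\Sigma_u=\mathbb E_z[u(z)u(z)^\top]$. We repeatedly use
$$\mathbb E_{z,z'}\langle u(z),v(z')\rangle^2=\operatorname{tr}(\Sigma_u\Sigma_v).\tag{A.5}$$

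Let $X:\mathbb R^m\to\mathcal H$ have columns $h(y_j)/\sqrt m$, and put $G_*=X^\top X$. Write $X=QG_*^{1/2}$ with an isometry $Q$, and set $b=Q^\top h$. Define
$$\zeta^2=\|G-G_*\|_F^2+\|\Sigma_h-XX^\top\|_F^2+\mathbb E_z\|k_z-G_*^{1/2}b(z)\|^2.$$
Projection onto the semidefinite cone is nonexpansive, and $G_*^{1/2}b(z)=(K(z,y_j)/\sqrt m)_j$. The three terms thus have expectations at most $\|M-K\|_\rho^2+4/m$, $1/m$ and $\|M-K\|_\rho^2$. It remains to find $W$ with error at most $17\zeta$.

The projection $I-QQ^\top$ annihilates $XX^\top$, so (A.5) gives $\|K_h-K_b\|_\rho\le\zeta$. Also,
$$\|\Sigma_b-G_*\|_F\le\zeta,\qquad\|\Sigma_b-G\|_F\le2\zeta.$$
For $\Delta=G^{1/2}-G_*^{1/2}$, Lemma A.2(a) gives
$$\mathbb E_z\|\Delta b(z)\|^2=\operatorname{tr}(\Delta^2G_*)+\operatorname{tr}\big(\Delta^2(\Sigma_b-G_*)\big)\le2\zeta^2.$$
The point $G^{1/2}a(z)$ is the projection of $k_z$ onto a convex set containing $G^{1/2}b(z)$. With $d=a-b$, it follows that
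$$\operatorname{tr}(G\Sigma_d)\le\mathbb E_z\|k_z-G^{1/2}b(z)\|^2\le(1+\sqrt2)^2\zeta^2\le9\zeta^2.$$

Apply Lemma A.2(b) to $A=G$ and $B=\Sigma_d$. With primes denoting evaluation at $z'$,
$$a^\top Pa'-b^\top b'=-b^\top P^\perp b'+d^\top Pd'+b^\top Pd'+d^\top Pb'.$$
By (A.5), the first term has norm $\|P^\perp\Sigma_bP^\perp\|_F\le5\zeta$. The second has norm $\|P\Sigma_dP\|_F\le3\zeta$. Each of the last two has squared norm
$$\operatorname{tr}(P\Sigma_bP\Sigma_d)\le9\zeta^2+2\zeta\cdot3\zeta\le(4\zeta)^2.$$
Thus $\|K^P-K_b\|_\rho\le16\zeta$, and $W=P$ suffices. ∎

*Proof of Theorem 1.* Condition on the first $J+1$ batches. Let $\mu$ be the law of $(z,a(z))$, so that $R(K^W)=\mathbb E_z\phi_\mu(z,Wa(z))$.

Since $\|Wa(z)\|\le1$, Lemma A.1 lets us replace $\mu$ by its empirical measure on $S_{J+3}$, uniformly in $W$. By symmetry, the result equals $m^{-1}\sum_{x'\in S_{J+3}}\phi_\mu(x',Wa(x'))$. A second application replaces $\mu$ by its empirical measure on $S_{J+2}$. The normalized objective of Step 3 thus has expected uniform error at most $8/\sqrt m$. By Lemma 4,
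$$\mathbb ER(\hat h)\le\mathbb ER(K_J)+17\big(2\,\mathbb E\|M_J-K_J\|_\rho^2+5/m\big)^{1/2}+16/\sqrt m.$$
Lemma 3 bounds this by $R^*+CJ/\sqrt m$, which proves (4.2).

For the high-probability bound, run $q=\lceil\log_2(2/\delta)\rceil$ copies on disjoint parts of half the sample. The claim is trivial if $n<4q$. Excess risks are nonnegative, so by Markov's inequality some copy is within twice its expected bound, except with probability $\delta/2$. Select the copy with the least loss on disjoint pairs from the other half. By Hoeffding's inequality, this costs $C\sqrt{\log(q/\delta)/n}$, except with probability $\delta/2$.

We turn to the lower bound. Here and in Appendix C, $\mathcal Z$ is finite and $\ell(\cdot;z,z)=0$. Drawing one seed for each $z$ in advance then turns a randomized embedding into a random ordinary embedding with the same expected risk.

Let $\mathcal Z=[N]$ and $\ell(t;z,z')=-Y_{zz'}t$, where $Y$ is a random symmetric sign matrix with zero diagonal. Let $\rho$ be uniform on a random subset of size $s=\lceil64C_0^4n\rceil$, and let $A$ be the corresponding submatrix of $Y$. The matrix $I+A/\|A\|_{op}$ lies in $\mathcal E_s$, so
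$$-\mathbb ER^*\ge\mathbb E\frac{s-1}{s\|A\|_{op}}\ge\frac1{2C_0\sqrt s}.$$
Pairs containing an observed point contribute at most $2\|A\|_{op}\sqrt{ns}/s^2$ to $-R(\hat h)$. The expectation of this bound is at most $1/(4C_0\sqrt s)$. Given $Y$ and the sample, the rest of the support is a uniform subset of the unobserved points. Its pairs contribute at most $\|Y\|_{op}/(N-n-1)$ in conditional expectation. Taking $N$ large proves the claim. ∎

## B Proof of Theorem 5(a)

We use $2n$ examples, which changes only constants. Let $t=\lfloor\sqrt n\rfloor$. All vectors lie in the unit ball of $\mathbb R^n$. Put
$$F_\mu(z)=\min_{\|b\|\le1}\phi_\mu(z,b),\qquad\mathcal Q(\mu)=\int\phi_\mu\,d\mu.$$

The learner adapts greedy relabeling [11, 19]. It first chooses vectors $g_i$ minimizing $\mathcal Q(\hat\mu)$, where $\hat\mu=n^{-1}\sum_{i\le n}\delta_{(z_i,g_i)}$. Thus $\mathbb E\mathcal Q(\hat\mu)\le R^*+2/n$. Set $\mu_0=\tilde\mu_0=\hat\mu$.

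For $k=1,\dots,t$, let $h_k(z)$ minimize $\phi_{\tilde\mu_{k-1}}(z,\cdot)$. Let $\nu_k$ be the law of $(z,h_k(z))$, and let $\hat\nu_k$ be its empirical measure on $t$ fresh examples. Define
$$\mu_k=\Big(1-\frac kt\Big)\hat\mu+\frac1t\sum_{s\le k}\nu_s,\qquad\tilde\mu_k=\Big(1-\frac kt\Big)\hat\mu+\frac1t\sum_{s\le k}\hat\nu_s.$$
The output embeds each test example with an independently and uniformly chosen $h_k$. Its risk is $\mathcal Q(\mu_t)$.

Let $\hat\rho$ be the empirical measure of $z_1,\dots,z_n$, and write $\rho f=\int f\,d\rho$.

**Lemma B.1.** *For every $k$, $\ \mathbb E(\rho-\hat\rho)F_{\tilde\mu_k}\le Cn^{-1/4}\log n$.*

*Proof.* The measure $\tilde\mu_k$ puts deterministic weights on the indices of the examples. Draw $t$ indices from these weights, independently of the data, and let $\mu'$ be the resulting empirical measure. By Lemma A.1, replacing $\tilde\mu_k$ by $\mu'$ costs at most $8/\sqrt t$.

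Condition on these indices and their examples $y_1,\dots,y_t$. Extend $\ell$ to real arguments by clipping them to $[-1,1]$. The vectors of $\mu'$ span at most $t$ dimensions, so $F_{\mu'}$ belongs to the class
$$F_A(z)=\min_{\|b\|\le1}\frac1t\sum_j\ell\big(\sqrt t(Ab)_j;z,y_j\big),\qquad A\in\mathbb R^{t\times t},\ \|A\|_F\le1.$$
These functions satisfy $|F_A|\le1$ and $\|F_A-F_{A'}\|_\infty\le\|A-A'\|_{op}$.

The dual Sudakov inequality [16] covers a Euclidean unit ball by $\exp(C(\mathbb E\|\xi\|)^2/\epsilon^2)$ balls of radius $\epsilon$ in any norm, where $\xi$ is standard Gaussian. Our class therefore has uniform covering numbers $\log N(\epsilon)\le Ct/\epsilon^2$.

At least $n-t$ of the $z_i$ remain independent draws from $\rho$. Dudley's entropy bound gives
$$\mathbb E\sup_A(\rho-\hat\rho)F_A\le\frac{2t}n+\frac Cn+\frac C{\sqrt n}\int_{1/n}^1\sqrt{\log N(\epsilon)}\,d\epsilon\le C\sqrt{\frac tn}\log n.\qquad∎$$

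*Proof of Theorem 5(a).* Expanding the quadratic form gives
$$\mathcal Q(\mu_k)-\mathcal Q(\mu_{k-1})\le\frac2t\int\phi_{\mu_{k-1}}\,d(\nu_k-\hat\mu)+\frac4{t^2}.$$
Put $e(z)=\sup_b|\phi_{\mu_{k-1}}(z,b)-\phi_{\tilde\mu_{k-1}}(z,b)|$. By the choice of $h_k$, the integral is at most
$$(\rho-\hat\rho)F_{\tilde\mu_{k-1}}+(\rho+\hat\rho)e.$$
The batch defining $\hat\nu_s$ is independent of $(h_s,z_1,\dots,z_n)$. Lemma A.1 therefore gives $\mathbb E(\rho+\hat\rho)e\le8/\sqrt t$. Apply Lemma B.1 and sum over $k$. ∎

## C Proof of Theorem 5(b)

The construction borrows three ideas from coding theory: expander checks [22], their use on nested blocks [14], and random encodings that detect additive manipulation [8].

Let $J$ be a sufficiently large integer, and put
$$w=J^2,\quad m=2^Jw,\quad m_l=m/2^l\ \ (0\le l\le J),\quad\eta=10^{-5}w^{-2},\quad\Lambda=J^8.$$
A parameter $\kappa\in(0,1/J]$ will be chosen last. Put $\beta=(1+4(J+1)\kappa^2)^{-1/2}$, so that $\beta^2\ge1/2$. We write $A\lesssim B$ if $A\le J^CB$, with $C$ absolute and in particular independent of $\kappa$.

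**Lemma C.1.** *For each $l$ there are eight partitions of $[m_l]$ into groups of size $w$ with the following property. If $T\subset[m_l]$ and $\eta m_l/4\le|T|\le\eta m_l$, then in some partition at least $|T|/2$ groups meet $T$ exactly once.*

*Proof.* Choose the partitions independently at random. Fix $T$ of size $s$ in this range, and place its elements one by one into random free slots. Each placement hits an already occupied group with conditional probability at most $sw/(m_l-s)\le2\eta w$.

The probability of at least $2s$ such collisions among the $8s$ placements is at most $2^{8s}(2\eta w)^{2s}$. There are at most $(4e/\eta)^s$ choices of $T$, and $\sum_{s\ge1}(4096e\eta w^2)^s<1$. So for some choice every $T$ has fewer than $2s$ collisions. This leaves at least $4s$ groups, among the eight partitions, that meet $T$ exactly once. ∎

### C.1 The instance

Draw independent uniform matrices
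$$\theta\in\{0,1\}^{m\times m},\qquad\tau\in\{1+1/\Lambda,\,1+2/\Lambda,\dots,2\}^{m\times m}.$$

A *variable* at level $l$ is a pair $v=(l,j)$ with $j\in[m_l]$. A *path* $i\in\{0,1\}^J$ assigns a column to each variable by
$$\pi_i(0,j)=j,\qquad\pi_i(l,j)=\pi_i(l-1,\,j+i_lm_l).$$
Thus each level selects one half of the preceding level. The $w$ columns selected at level $J$ form the *leaf* of $i$. For a row $r$ and a path $i$, put
$$\tau_v=\tau_{r,\pi_i(v)},\qquad x_v=(-1)^l\,\tau_v\,\theta_{r,\pi_i(v)}.$$

There are three kinds of examples: anchors, queries and probes.

**Anchors.** An anchor $y$ is a set of variables, tagged with its family. The table lists the $11J+10$ families. It also gives an accepting set $A_y\subset\mathbb R$, which depends on $(r,i)$.

| Family | Anchors $y$ | Accepting set $A_y$ |
|---|---|---|
| Digits at level $l<J$ | $\{v\}$, with $v$ at level $l$ | $\{0,(-1)^l\tau_v\}$ |
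| Digits at level $J$ | $\{v\}$, with $v$ at level $J$ | $\{x_v\}$ |
| Memory | $\{v\}$, with $v$ at level $0$ | $\{0\}$ |
| Links $(l,p)$, $l\ge1$, $p\in\{0,1\}$ | $\{(l,j),(l-1,j+pm_l)\}$ | $\{0\}$ if $p=i_l$, otherwise $\mathbb R$ |
| Checks $(l,p)$, $p\in[8]$ | groups of partition $p$ at level $l$ | $\{\sum_{v\in y}x_v\}$ |

We identify a variable with its digit anchor. The memory family, the check families, and the link families with $p=i_l$ are called *active* for $i$.

**Queries.** A query is a triple $(r,i,(A_y)_y)$. With probability $1/2$, the distribution $\rho'$ draws the query of a uniform $(r,i)$. Otherwise it draws a uniform anchor from a uniform family.

Take orthonormal vectors $f_r$ and $e_v$, one for each row and each variable. Put $g_y=\sum_{(l,j)\in y}\sqrt{m_l}\,e_{(l,j)}$. Define base vectors by $\bar h(y)=g_y/\|g_y\|$ for anchors, and $\bar h(z)=f_r$ for queries in row $r$.

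The matrix $\Sigma=\mathbb E_{\rho'}\bar h\bar h^\top$ has trace one, is invertible on the span of these vectors, and does not depend on $(\theta,\tau)$. Every base vector has probability at least $1/D$, where $D=2(11J+10)m$. Hence $\|\Sigma^{-1/2}\bar h(z)\|^2\le D$.

**Probes.** A probe $\xi$ is a vector of signs in a fixed eigenbasis of $\Sigma$. Put $Y(z,\xi)=\langle\Sigma^{-1/2}\bar h(z),\xi\rangle$, and let $\bar Y$ be $Y$ clipped at $\pm\sqrt D\log D$. For a uniform probe, Hoeffding's inequality gives $\mathbb E_\xi|Y-\bar Y|\le1/D$.

**Distribution and loss.** Let $\mathcal Z$ consist of all anchors, all probes, and all queries that arise for some $(\theta,\tau)$. Let $\rho$ draw from $\rho'$ with probability $2/3$, and draw a uniform probe otherwise. Define
$$\ell(t;z,\xi)=1-\bar Y(z,\xi)\,t\qquad\text{for a non-probe }z\text{ and a probe }\xi,$$
$$\ell(t;z,y)=2\operatorname{dist}\Big(\frac{\|g_y\|\,t}{\beta^2\kappa},\,A_y\Big)\qquad\text{for a query }z\text{ and an anchor }y.$$
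Extend the loss symmetrically, and set it to zero on all other pairs. This one loss serves for all $(\theta,\tau)$, and its Lipschitz constant is $\lesssim\sqrt m/\kappa$.

For an embedding $h$, call $s(z,y)=\|g_y\|\langle h(z),h(y)\rangle/(\beta^2\kappa)$ the *reading* of the query $z$ at $y$. Define
$$\mathcal P=1-\mathbb E_{z\sim\rho',\xi}\,Y(z,\xi)\langle h(z),h(\xi)\rangle,\qquad\mathcal V=\mathbb E_{\text{query }z,\ \text{anchor }y}\operatorname{dist}(s(z,y),A_y).$$
Then
$$\big|\tfrac94R(h)-\mathcal P-\mathcal V\big|\le1/D.\tag{C.1}$$

### C.2 Properties of the instance

**Lemma C.2.** *Some embedding has $\mathcal V=0$ and $\mathcal P\le2(J+1)\kappa^2$.*

*Proof.* Map a probe $\xi$ to $\Sigma^{1/2}\xi$. Map a query, and the memory anchor of $(0,j)$, respectively to
$$\beta\Big(f_r+\kappa\sum_{v=(l,j')}\frac{x_v}{\sqrt{m_l}}e_v\Big),\qquad\beta\Big(e_{(0,j)}-\frac\kappa{\sqrt m}\sum_r\tau_{rj}\theta_{rj}f_r\Big).$$
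Map every other anchor to $\beta\bar h(y)$. All these vectors have norm at most one. Memory readings are zero, and all other readings equal $\sum_{v\in y}x_v$. Thus $\mathcal V=0$. Since $\mathbb E_\xi Y(z,\xi)\Sigma^{1/2}\xi=\bar h(z)$, we have $\mathcal P=1-\beta\le2(J+1)\kappa^2$. ∎

**Lemma C.3.** *For every embedding $h$ there is a linear map $U$, depending only on the values of $h$ on probes, with $\mathbb E_{\rho'}\|h-U\bar h\|^2\le2\mathcal P$.*

*Proof.* Take $U=\mathbb E_\xi[h(\xi)\xi^\top]\Sigma^{-1/2}$. Then $\mathcal P=1-\mathbb E_{\rho'}\langle h,U\bar h\rangle$. Bessel's inequality gives $\mathbb E_{\rho'}\|U\bar h\|^2=\|\mathbb E_\xi h(\xi)\xi^\top\|_F^2\le1$. Expand the square. ∎

The next lemma says that inner products of short vectors cannot imitate the random amplitudes $\tau$. Put
$$\varphi_{r,i,y}(t)=\max_{v\in y}\big(1-\Lambda\big||t|-\tau_v\big|\big)_+.$$
For a finite list of vectors $a$, let $\operatorname{rms}(a)$ be the root mean square of their norms.

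**Lemma C.4.** *Fix a path $i$ and an active family with $N$ anchors. For any Hilbert space vectors $(a_r)$ and $(b_y)$, which may depend on $\tau$,*
$$\mathbb E\frac1{mN}\sum_{r,y}\varphi_{r,i,y}(\langle a_r,b_y\rangle)\le\frac{w+C}\Lambda+\frac{\Lambda^2}{\sqrt N}\,\mathbb E[\operatorname{rms}(a)\operatorname{rms}(b)].$$

*Proof.* Different anchors in an active family use disjoint columns. The functions $\varphi_{r,i,y}$ are therefore independent over $(r,y)$. They are $\Lambda$-Lipschitz, and $\mathbb E\varphi_{r,i,y}(t)\le w/\Lambda$ for each fixed $t$.

Put $\varrho=\sqrt N/\Lambda^2$, and take the supremum of the average over all lists with $\operatorname{rms}(a)\operatorname{rms}(b)\le\varrho$. By symmetrization and contraction, its expectation is at most
$$\frac w\Lambda+\frac{2\Lambda}{mN}\mathbb E\sup\sum_{r,y}\epsilon_{ry}\langle a_r,b_y\rangle\le\frac w\Lambda+\frac{2\Lambda\varrho\,\mathbb E\|(\epsilon_{ry})\|_{op}}{\sqrt{mN}}\le\frac{w+C}\Lambda,$$
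where we used $N\le m$. For all other lists, the average is at most $1\le\operatorname{rms}(a)\operatorname{rms}(b)/\varrho$. ∎

Given a set $T$ of variables, call an anchor *exposed* if it meets $T$ exactly once.

**Lemma C.5.** *Suppose $T$ contains a variable at level $J$. Then, for every path, some active family has at least an $\eta/4$ fraction of exposed anchors.*

*Proof.* Let $\delta_l$ be the density of $T$ at level $l$. As $\delta_J\ge1/w$, there is a first $l$ with $\delta_l\ge\eta/4$.

If $l=0$, use the memory family. If $l\ge1$ and $\delta_l\le\eta$, Lemma C.1 gives a check family with exposed fraction at least $\eta w/8$. Otherwise $T$ has more than $\eta m_l$ variables at level $l$ and fewer than $\eta m_l/2$ at level $l-1$. Then at least an $\eta/2$ fraction of the active links at level $l$ are exposed. ∎

### C.3 The lower bound

*Proof of Theorem 5(b).* Choose the least $J$ with $n\le m^2/(4w)$. Then $J\asymp\log n$ and $m\lesssim\sqrt n$. Let $h$ be the learner's output.

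*Most bits remain unknown.* Let $\mathcal I$ consist of $\tau$, the check sums for all rows and paths, the sample, and the learner's randomness. Each row has $8(J+1)m/w$ check sums, counted over all its blocks. Each sum takes at most $2\Lambda w+1$ values. For large $J$, all these sums together carry at most $m^2/4$ bits.

Given $\tau$ and the check sums, an example reveals at most the $w$ bits of one leaf. Hence $H(\theta\mid\mathcal I)\ge m^2/2$.

Let $\theta'$ be an independent copy of $\theta$ given $\mathcal I$. It has the same check sums. Define $\mathcal P'$ and $\mathcal V'$ from $\theta'$ and the same $h$. Then $\mathbb E\mathcal P'=\mathbb E\mathcal P$ and $\mathbb E\mathcal V'=\mathbb E\mathcal V$.

Binary entropy satisfies $H_2(p)\le2\sqrt{p(1-p)}$. By subadditivity of entropy and Jensen's inequality, $\theta$ and $\theta'$ differ in a uniform entry with probability at least $1/8$. So for uniform $(r,i)$, they differ on that row and leaf with probability at least $1/8$.

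*Different leaves expose many anchors.* Fix $(r,i)$, and let $z,z'$ be its queries under $\theta,\theta'$. Put $d_y=s(z,y)-s(z',y)$. Let $\mathrm{err}_y$ be the sum of the distances of these two readings from their accepting sets.

At each digit $v$, round both readings to a nearest accepted value. The rounded values differ by $0$ or $\pm\tau_v$. Let $T$ be the set of variables where they differ. If the leaves differ, then $T$ meets level $J$, and Lemma C.5 applies.

An active anchor $y$ has the same one-point accepting set for both queries, so $|d_y|\le\mathrm{err}_y$. Put $\Delta_y=d_y-\sum_{v\in y}d_v$. If $y\cap T=\{v_0\}$, then
$$\big||\Delta_y|-\tau_{v_0}\big|\le\mathrm{err}_y+\sum_{v\in y}\mathrm{err}_v.$$
Consequently,
$$\mathbb I[y\text{ is exposed}]\le\varphi_{r,i,y}(\Delta_y)+\Lambda\Big(\mathrm{err}_y+\sum_{v\in y}\mathrm{err}_v\Big).\tag{C.2}$$

*Exposed anchors force a large risk.* We have $\Delta_y=\langle a_{r,i},b_y\rangle$, where
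$$a_{r,i}=\frac{h(z)-h(z')}{\beta^2\kappa},\qquad b_y=\|g_y\|h(y)-\sum_{v\in y}\|g_v\|h(v).$$
Both expressions are unchanged when $h$ is replaced by $h-U\bar h$, because $\bar h(z)=\bar h(z')$ and $g_y=\sum_{v\in y}g_v$.

A family at level $l$ has $N\ge m_l/w$ disjoint anchors. For these anchors, $\|g_y\|^2\le wm_l$ and $\|g_v\|^2\le2m_l$ for $v\in y$. Lemma C.3 thus gives
$$\operatorname{avg}_{r,i}\|a_{r,i}\|^2\lesssim(\mathcal P+\mathcal P')/\kappa^2,\qquad\operatorname{avg}_y\|b_y\|^2\lesssim N\mathcal P.$$

Average (C.2) over the anchors of each active family, and sum over these families. Then average over $(r,i)$ and take expectations. By Lemmas C.4 and C.5 and the Cauchy–Schwarz inequality,
$$\frac\eta{32}\le\frac{(11J+10)(w+C)}\Lambda+J^C\,\mathbb E\Big[\frac{\mathcal P}\kappa+\mathcal V\Big].$$
The first term on the right is $O(J^{-5})$, while $\eta=10^{-5}J^{-4}$. So for large $J$ we have $\mathbb E[\mathcal P+\mathcal V]\ge\kappa J^{-C_1}$, with $C_1$ independent of $\kappa$.

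Take $\kappa=J^{-C_1-2}$. Lemma C.2 and (C.1) give
$$\mathbb E[R(h)-R^*]\ge\tfrac49\Big(\kappa J^{-C_1}-2(J+1)\kappa^2-2/D\Big)\ge\tfrac29J^{-2C_1-2}.$$
The same bound holds for some fixed $(\theta,\tau)$. The Lipschitz constant of the loss is $\lesssim\sqrt m\lesssim n^{1/4}$. Rescaling it to $L$ completes the proof. ∎

## D Proof of Theorem 6

Put $s=4n+2$ and $N=4s$. By [21], using Behrend's progression-free sets, there is a tripartite graph on $N$ vertices with $\Delta\ge N^2e^{-C\sqrt{\log N}}$ triangles, in which every edge lies in exactly one triangle. Let $\mathcal Z$ be its vertex set, with parts $V_1,V_2,V_3$.

Set $D_0=1$ on edges meeting $V_2$, and $D_0=3$ on edges between $V_1$ and $V_3$. Set $D_0=2$ on all other pairs of distinct vertices, and $D_0=0$ on the diagonal. The triangle inequality fails exactly on the triangles of the graph. Every pseudometric has total error at least one on each of these edge-disjoint triangles. Its risk under the uniform distribution is therefore at least $2\Delta/N^2$.

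Let $\rho$ be the empirical measure of independent uniform vertices $X_1,\dots,X_s$, and generate examples by drawing indices. With probability at least $1-(2n+1)/s=1/2$, the two test indices are distinct and absent from the sample. On this event the test vertices are independent, uniform, and independent of the learner's output. The learner's expected risk is thus at least $\Delta/N^2$.

For comparison, change the value $3$ to $2$ in each triangle contained in the support of $\rho$. Put all vertices outside the support at distance $2$ from every other vertex. The result is a metric of diameter at most $3$. It errs only when the test pair is an edge between $V_1$ and $V_3$ whose third vertex lies in the support. Its expected risk is at most $(2\Delta/N^2)(s/N)=\Delta/(2N^2)$. Hence the expected excess risk is at least $\Delta/(2N^2)$ for some $\rho$. ∎

## E Proofs on Applications

*Proof of Corollary 7.* Write $g=Bh$ with $\|h\|=1$. Then $\|g(z)-g(z')\|^2=2B^2(1-K_h(z,z'))$, so the loss is convex and $2B^2$-Lipschitz in the inner product. Apply Theorem 1 and return
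$$\hat g(z)=B\Big(\hat h(z),\ \sqrt{1-\|\hat h(z)\|^2}\;\xi\Big),$$
where $\xi$ is uniform on the unit sphere of $\mathbb R^n$ and independent for each example. Since $\mathbb E|\langle\xi,\xi'\rangle|\le n^{-1/2}$, the second component adds at most $2B^2/\sqrt n$ to the risk. ∎

*Proof of Corollary 8.* Let $\rho$ be the equal mixture of users and items. A sample of size $n$ from $\rho$ can be simulated from the given data. On a user and an item, use the loss of the prediction $Bt$. On other pairs, use zero. The resulting risk is half the prediction risk, so Theorem 1 applies with $L=B$. ∎

*Proof of Corollary 9.* Restricting embeddings to the sample and raising the diagonal to one gives the left inequality. For the right one, choose the empirical minimizer $G$ of least Frobenius norm. It is unique and hence equivariant. By exchangeability and Jensen's inequality, the expected minimum equals $\mathbb E\,\ell(G_{12};z_1,z_2)\ge R(\bar M)$. Lemma 2 gives $R(\bar M)\ge R^*-7L/\sqrt n$. ∎
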